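# Stability Thresholds for Relative Output Observers of Linear Heterogeneous Multi-agent Systems with Nonidentical Riccati Weights on Graphs with Cycles

Claude

*Autonomous unpublished manuscript*

**Summary.** This paper asks why the Riccati-based relative output observer used in containment control needs an acyclic graph. Each follower computes its observer gain from its own model and its own $q\times q$ measurement weight $R_i$. Coupling gains are called safe if the observer is stable for all detectable follower models. Consider $n\ge2$ strongly connected followers with grounded Laplacian $L_1$. The smallest common gain allowed by the theory of identical agents is shown to be safe if and only if the $R_i$ are proportional. If the $R_i$ are only known to have condition numbers at most $\kappa>1$, safe gains exist whenever

$$\inf_{X,Y}\|I-XL_1Y\|<\frac{2\sqrt\kappa}{1+\kappa},$$

where $X$ and $Y$ are positive diagonal matrices. This condition is also necessary when $q\ge\min\{n,\lfloor2\sqrt n\rfloor\}$, and when $q\ge2$ and the follower graph is bipartite. In these cases, strictly beyond the threshold, even identical integrators can have an observer that is unstable for every common gain. For general graphs and every $q\ge2$, gains that are safe for all weights exist if and only if the graph is acyclic. For $q=2$, deciding whether given gains are safe for a given $\kappa$ is coNP-hard. Two examples illustrate the results.

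## 1 Introduction

In containment control, the outputs of a group of followers must approach the convex hull of the outputs of several leaders. When followers measure only output differences with their neighbors, they have to estimate their own states cooperatively. A convenient design lets each follower solve an algebraic Riccati equation (ARE) for its own model and multiply the resulting gain by a scalar coupling gain that depends on the graph.

For identical agents with identical Riccati weights, Zhang et al. [1] showed that this works on every leader-rooted directed graph, with any common gain of at least $1/(2\lambda)$. Here $\lambda$ is the least real part of an eigenvalue of the grounded Laplacian. Alvergue et al. [2] allowed heterogeneous agents and cycles, using positive realness and diagonal stability, with all measurement weights equal to the identity. Mazouchi et al. [3, Lemma 2] allowed each follower an arbitrary model and an arbitrary measurement weight $R_i$, but required an acyclic graph. They remarked that this requirement can be dropped for identical dynamics [3, Remark 4].

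The freedom to choose $R_i$ matters. In a Kalman design it is the noise covariance, and differently oriented sensors have nonproportional covariances. It is known that the margins of a single linear quadratic loop can deteriorate under a nondiagonal weight [4]. However, the results above do not say how much disagreement among the $R_i$ a graph with cycles can tolerate.

Other observers for heterogeneous networks use high-gain constructions [5] or model-dependent linear matrix inequalities (LMIs) [6]. Closest in spirit is the phase approach [7,8], which gives sufficient conditions for synchronization as a trade-off between agent diversity and a phase of the Laplacian. That phase vanishes for undirected graphs, whereas the restriction found here does not. The best stability certificate obtainable from partial information is studied in a general setting in [9]. To our knowledge, no necessary and sufficient condition is available for the observer of [3] on graphs with cycles.

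**This paper makes four contributions.** Items 1 and 2 apply to each strongly connected component with $n\ge2$ followers.

1. The gain $1/(2\lambda)$ of [1] works for all heterogeneous followers if and only if their weights $R_i$ are proportional (Theorem 1).
2. For weights of bounded condition number, stability for all followers is guaranteed by an LMI in $3n$ scalars that contains no follower model. The LMI is exact if the output dimension satisfies $q\ge\min\{n,\lfloor2\sqrt n\rfloor\}$, or if $q\ge2$ and the follower graph is bipartite. The threshold has explicit forms for undirected and for bipartite graphs (Theorems 2 and 3, Corollary 1).
3. For every $q\ge2$, acyclicity is necessary for a guarantee that covers all models and all weights, as the one in [3] does (Corollary 2).
4. For $q=2$ the exact test is coNP-hard, even on undirected follower graphs (Theorem 4).

Section 2 collects preliminaries. Section 3 formulates the problem and eliminates the follower models from it. Sections 4 and 5 treat proportional and nonproportional weights. Section 6 gives examples, and Section 7 concludes.

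## 2 Preliminaries

### 2.1 Notations

The imaginary unit is $\jmath$. The transpose and conjugate transpose of $x$ are $x^T$ and $x^*$, and $\|\cdot\|$ is the Euclidean or spectral norm. For a real symmetric $R\succ0$, $\operatorname{cond}(R)$ is the ratio of its largest to its smallest eigenvalue. For $H=[h_{ij}]\in\mathbb R^{n\times n}$ and $z=(z_1,\dots,z_n)$ with $z_i\in\mathbb C^q$, we write $(Hz)_i=\sum_jh_{ij}z_j$. Given $\kappa>1$ and $n$, put

$$s=\frac{\kappa-1}{\kappa+1},\qquad c=\sqrt{1-s^2}=\frac{2\sqrt\kappa}{1+\kappa},\qquad q_n=\min\{n,\lfloor2\sqrt n\rfloor\}.$$

**Lemma 1** (Barvinok [10], Pataki [11]). If $k$ linear equations in a real symmetric matrix have a positive semidefinite solution, they have one whose rank $r$ satisfies $r(r+1)/2\le k$.

### 2.2 Graph Theory

Agents $1,\dots,n$ are followers and agents $n+1,\dots,n+m$ are leaders. The weight $a_{ij}\ge0$ is positive when follower $i$ receives information from agent $j$, and $a_{ii}=0$. Leaders receive no information. The first $n$ rows of the Laplacian are $[L_1\ \ L_2]$. The matrix $L_1$ has diagonal entries $\ell_{ii}=\sum_{j=1}^{n+m}a_{ij}$ and off-diagonal entries $-a_{ij}$.

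The *follower graph* is the subgraph induced by the followers. It is *bipartite* if the followers can be split into two classes so that each of its edges joins different classes.

**Assumption 1.** Every follower can be reached from some leader by a directed path.

This assumption holds throughout. It implies that the eigenvalues of $L_1$ have positive real parts and that $-L_1^{-1}L_2$ is row stochastic [3,12].

A *coupling matrix* is a real matrix with the same off-diagonal entries as $L_1$. Suppose that the follower graph is strongly connected and $n\ge2$. Perron–Frobenius theory [12] then gives two facts about a coupling matrix $H$.

- Its eigenvalue $\lambda(H)$ of least real part is real and simple, with positive left and right eigenvectors.
- If $\lambda(H)>0$, then all $h_{ii}>0$, and the Jacobi matrix $J=[a_{ij}/h_{ii}]_{i,j\le n}$ has spectral radius $\rho_H\in(0,1)$.

## 3 Relative Output Observer: Problem Formulation and an Algebraic Test

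The followers and leaders obey

$$\dot x_i=A_ix_i+B_iu_i,\quad y_i=C_ix_i,\qquad \dot\omega_k=S\omega_k,\quad y_k=D\omega_k,$$

with $x_i\in\mathbb R^{N_i}$ and outputs in $\mathbb R^q$. The protocol of [3] is

$$\begin{aligned}
u_i&=K_i^1\xi_i+K_i^2\eta_i,\\
\dot\xi_i&=A_i\xi_i+B_iu_i+\mu_iF_i\sum_{j=1}^{n+m}a_{ij}\big((y_i-y_j)-(\hat y_i-\hat y_j)\big),\\
\dot\eta_i&=S\eta_i+\beta\sum_{j=1}^{n+m}a_{ij}(\eta_j-\eta_i).
\end{aligned}\tag{1}$$

Here $\mu_i,\beta>0$. For followers, $\hat y_i=C_i\xi_i$. For leaders, $\hat y_k=y_k$ and $\eta_k=\omega_k$.

A family $(A_i,C_i,E_i)_{i\le n}$ is *admissible* if each $(A_i,C_i)$ is detectable, $C_i$ has full row rank, and $E_i\succ0$. Given weights $R=(R_1,\dots,R_n)$ with $R_i\succ0$, put $G_i=R_i^{-1}$ and $F_i=\Phi_iC_i^TG_i$, where $\Phi_i$ is the unique positive definite solution of

$$A_i\Phi_i+\Phi_iA_i^T+E_i-\Phi_iC_i^TG_iC_i\Phi_i=0.\tag{2}$$

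The estimation errors $\tilde x_i=x_i-\xi_i$ satisfy $\dot{\tilde x}=\mathcal A\tilde x$, with

$$\mathcal A=\operatorname{diag}(A_i)-\operatorname{diag}(\mu_iF_i)(L_1\otimes I_q)\operatorname{diag}(C_i).$$

The separation argument of [3] does not use acyclicity. We record it for completeness.

**Lemma 2.** Suppose that $S$ has no eigenvalue with positive real part and that each $A_i+B_iK_i^1$ is Hurwitz. Let $K_i^2=\Gamma_i-K_i^1\Pi_i$, where $\Pi_iS=A_i\Pi_i+B_i\Gamma_i$ and $C_i\Pi_i=D$. Then the closed loop with zero leader states is asymptotically stable if and only if $\mathcal A$ is Hurwitz. In that case, (1) achieves output containment.

*Proof.* Let $\bar\omega_i$ be the convex combination of leader states given by row $i$ of $-L_1^{-1}L_2$. Put $\tilde\eta_i=\eta_i-\bar\omega_i$ and $\bar x_i=x_i-\Pi_i\bar\omega_i$. Then

$$\dot{\tilde\eta}=(I\otimes S-\beta L_1\otimes I)\tilde\eta,\qquad \dot{\bar x}_i=(A_i+B_iK_i^1)\bar x_i-B_iK_i^1\tilde x_i+B_iK_i^2\tilde\eta_i .$$

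The system in $(\bar x,\tilde x,\tilde\eta)$ is block triangular, and its diagonal blocks other than $\mathcal A$ are Hurwitz. Finally, $y_i-D\bar\omega_i=C_i\bar x_i$. ∎

**Definition 1.** The gains $\mu=(\mu_1,\dots,\mu_n)$ are *safe for $R$* if $\mathcal A$ is Hurwitz for every admissible family. They are *$(\kappa,q)$-safe* if they are safe for all $q\times q$ weights with $\operatorname{cond}(R_i)\le\kappa$.

**Problem 1.** Determine the safe gains of a given graph, and the values of $\kappa$ for which $(\kappa,q)$-safe gains exist.

**Remark 1.** For invertible $T$, replacing every $(C_i,R_i)$ by $(TC_i,TR_iT^T)$ leaves $\mathcal A$ unchanged. Thus $\operatorname{cond}(R_i)$ may be replaced everywhere by $\operatorname{cond}(R_0^{-1/2}R_iR_0^{-1/2})$, for any fixed $R_0\succ0$. In this sense $\kappa$ measures how far the weights are from having a common shape.

The gains enter the analysis through the coupling matrix

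$$H_\mu=L_1-\operatorname{diag}\big(1/(2\mu_1),\dots,1/(2\mu_n)\big).$$

**Definition 2.** An *obstruction* for $(H,R)$ is a nonzero $z=(z_1,\dots,z_n)$, $z_i\in\mathbb C^q$, such that

$$\operatorname{Re}\,z_i^*G_i(Hz)_i<0\quad\text{whenever }z_i\ne0.\tag{3}$$

**Lemma 3.**

1. The gains $\mu$ are safe for $R$ if and only if $(H_\mu,R)$ has no obstruction. If it has one, then $\mathcal A$ has an eigenvalue with positive real part for some admissible family with all $N_i\le q+2$.
2. If $(L_1,R)$ has an obstruction, no gains are safe for $R$. If the obstruction is real, then for $A_i=0$, $C_i=I_q$ there are $E_i\succ0$ such that, for every common gain $\mu_i=\mu_0>0$, the matrix $\mathcal A$ has the eigenvalue $\mu_0$.

*Proof.* Suppose that $\mathcal Ax=\lambda x$ with $x\ne0$ and $\operatorname{Re}\lambda\ge0$. Put $z_i=C_ix_i$. Multiply block $i$ of the eigenvalue equation by $x_i^*\Phi_i^{-1}$ and use (2) to get

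$$2\operatorname{Re}\lambda\;x_i^*\Phi_i^{-1}x_i=-x_i^*\Phi_i^{-1}E_i\Phi_i^{-1}x_i-2\mu_i\operatorname{Re}\,z_i^*G_i(H_\mu z)_i .$$

The strict inequality in (3) follows whenever $x_i\ne0$. Hence $z\neq0$, and $z$ is an obstruction.

For the converse statements, we may assume that an obstruction satisfies

$$(Hz)_i=0\quad\text{whenever }z_i=0.\tag{4}$$

Indeed, if (4) fails at $i$, replace $z_i$ by $-\varepsilon(Hz)_i$. For small $\varepsilon>0$ this gives an obstruction with larger support, and the step can be repeated. Real obstructions stay real.

Let $z$ be an obstruction for $(H_\mu,R)$ that satisfies (4). If $z_i=0$, take $A_i=0$, $C_i=E_i=I_q$ and $x_i=0$. Otherwise put

$$g=\mu_iG_i(H_\mu z)_i,\qquad \gamma=\jmath z_i^Tg-z_i^Tz_i .$$

Choose a real $\tau$ with $\tau^2>|\gamma|$, and define $v\in\mathbb C^2$ by $v_1+\jmath v_2=\tau$ and $v_1-\jmath v_2=\gamma/\tau$. Then $v^Tv=\gamma$ and $\|v\|^2>|v^Tv|$, so $\operatorname{Re}v$ and $\operatorname{Im}v$ are linearly independent. Set

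$$C_i=[I_q\ \ 0],\qquad x_i=\begin{bmatrix}z_i\\v\end{bmatrix},\qquad b=\jmath x_i+C_i^Tg .$$

Then $x_i^Tb=0$ and $\operatorname{Re}x_i^*b=\operatorname{Re}z_i^*g<0$. For $Z=[\operatorname{Re}x_i\ \ \operatorname{Im}x_i]$ and $W=[\operatorname{Re}b\ \ \operatorname{Im}b]$, this means that

$$Z^TW+W^TZ=(\operatorname{Re}x_i^*b)I_2\prec0 .$$

Let $Z^+=(Z^TZ)^{-1}Z^T$ and $Q=I-ZZ^+$, and define the real matrix $\Theta_i=WZ^+-(WZ^+)^TQ-Q$. It satisfies $\Theta_ix_i=b$ and

$$\Theta_i+\Theta_i^T=(Z^+)^T(Z^TW+W^TZ)Z^+-2Q\prec0.$$

With one small $\sigma>0$ for all such $i$, take

$$A_i=\Theta_i+\tfrac12C_i^TG_iC_i+\sigma I,\qquad E_i=-\Theta_i-\Theta_i^T-2\sigma I\succ0 .$$

Then $\Phi_i=I$ solves (2). The pair $(A_i,C_i)$ is detectable because $A_i-C_i^TG_iC_i$ has a negative definite symmetric part. Moreover, $(\mathcal Ax)_i=b+\sigma x_i-C_i^Tg=(\sigma+\jmath)x_i$. By (4), $(\mathcal Ax)_i=0$ where $z_i=0$. Thus $\sigma+\jmath$ is an eigenvalue of $\mathcal A$, which proves part 1.

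An obstruction for $(L_1,R)$ is one for every $(H_\mu,R)$, since $z_i^*G_iz_i\ge0$. Suppose that it is real and satisfies (4). Where $z_i\ne0$, put $g_i=-G_i(L_1z)_i$ and

$$\Phi_i=\frac{z_iz_i^T}{z_i^Tg_i}+I-\frac{g_ig_i^T}{\|g_i\|^2}.$$

Since $z_i^Tg_i>0$, we have $\Phi_i\succ0$ and $\Phi_ig_i=z_i$. Put $\Phi_i=I$ elsewhere. With $E_i=\Phi_iG_i\Phi_i$, equation (2) holds and $\mathcal Az=\mu_0z$. ∎

**Remark 2.** With $B_i=I$, the followers constructed above are stabilizable and the regulator equations in Lemma 2 are solvable. They are therefore legitimate followers for the containment problem.

**Remark 3.** Ordering the followers by strongly connected components makes $\mathcal A$ block triangular. Each diagonal block has the same form as $\mathcal A$, with outside neighbors acting as leaders. Hence safety can be tested on each component separately. By Lemma 3, a single-follower component is safe exactly when $\mu_i\ge1/(2\ell_{ii})$, whatever $R_i$ is. This is the acyclic case treated in [3].

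It therefore remains to study the following case.

**Assumption 2.** The follower graph is strongly connected and $n\ge2$.

## 4 Proportional Weights and the Gain Bound for Identical Agents

The weights are *proportional* if they are all positive multiples of one matrix.

**Theorem 1.** Let Assumptions 1 and 2 hold.

1. If $\lambda(H_\mu)<0$, the gains are not safe for any weights.
2. If $\lambda(H_\mu)\ge0$, they are safe for all proportional weights.
3. If $\lambda(H_\mu)=0$, they are safe only for proportional weights.

In particular, the common gain $1/(2\lambda(L_1))$ is safe for $R$ if and only if the $R_i$ are proportional.

*Proof.* Write $H=H_\mu$, and let $\nu$ and $p$ be positive right and left eigenvectors for $\lambda(H)$. We apply Lemma 3. For part 1, $z_i=\nu_ie$ is an obstruction for any nonzero $e\in\mathbb R^q$.

For part 2, note that (3) is unaffected by positive scaling of each $G_i$. So assume $G_i=G$. Given an obstruction, put $r_i=(z_i^*Gz_i)^{1/2}$. The Cauchy–Schwarz inequality and (3) give $(Hr)_i<0$ where $r_i>0$. Also $(Hr)_i\le0$ where $r_i=0$. Hence $\lambda(H)p^Tr=p^THr<0$, a contradiction.

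For part 3, suppose after relabeling that $G_1$ and $G_2$ are not proportional. Some $e\in\mathbb R^q\setminus\{0\}$ is not an eigenvector of $G_1^{-1}G_2$. Put $g_i=G_ie$, so that $g_1$ and $g_2$ are linearly independent. Set

$$w_i=-g_i\quad(i\ge3),\qquad w_2=-p_2^{-1}\sum_{i\ne2}p_iw_i .$$

Here $w_1$ is chosen with $g_1^Tw_1=-1$ and with $g_2^Tw_1$ so large that $g_2^Tw_2<0$. Then $g_i^Tw_i<0$ for all $i$, and $\sum_ip_iw_i=0$. Since $p$ spans the kernel of $H^T$, we have $w=Hy$ for some real $y$. For $z_i=\nu_ie+\varepsilon y_i$ and small $\varepsilon>0$,

$$z_i^TG_i(Hz)_i=\varepsilon\nu_ig_i^Tw_i+O(\varepsilon^2)<0\quad\text{for all }i.\qquad∎$$

**Remark 4.** The last construction also applies when $H$ is the Laplacian of the follower graph alone. Its $n$ strict inequalities persist when sufficiently weak leader edges are added. By Lemma 3, any given nonproportional weights therefore admit no safe gains once the leader edges are weak enough.

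## 5 Nonproportional Weights

### 5.1 The Exact Threshold

For a coupling matrix $H$, define

$$\delta(H)=\inf\{\|I-XHY\|:\ X,Y\text{ positive diagonal}\}.$$

A *$\kappa$-obstruction* of $H$ is an obstruction for $(H,R)$ for some weights with $\operatorname{cond}(R_i)\le\kappa$. Up to positive factors, the inverses of such weights are exactly the matrices

$$G_i=I-s\Sigma_i,\qquad \Sigma_i=\Sigma_i^T\in\mathbb R^{q\times q},\quad\|\Sigma_i\|\le1 .$$

Padding $z_i$ and $\Sigma_i$ with zeros carries a $\kappa$-obstruction to any larger dimension.

With $w=Hz$, every $\kappa$-obstruction satisfies

$$\operatorname{Re}z_i^*w_i<s\|z_i\|\|w_i\|\quad\text{whenever }z_i\ne0.\tag{5}$$

Conversely, every nonzero *real* $z$ that satisfies (5) is a $\kappa$-obstruction. To see this, let $\Sigma_i$ be a symmetric orthogonal matrix that maps the direction of $w_i$ to that of $z_i$.

The next proof uses a separation argument of the kind familiar from scaled bounds on the structured singular value [13].

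**Lemma 4.** Let Assumption 2 hold, let $H$ be a coupling matrix, and let $\kappa>1$. The following are equivalent.

(a) $\delta(H)\le c$.

(b) $H$ has no $\kappa$-obstruction in any dimension.

(c) $H$ has no real $\kappa$-obstruction in dimension $q_n$.

(d) There are positive diagonal matrices $\Lambda=\operatorname{diag}(d_i)$, $U=\operatorname{diag}(\alpha_i)$ and $V=\operatorname{diag}(\gamma_i)$ such that

$$\Lambda H+H^T\Lambda\succeq U+H^TVH,\qquad \begin{bmatrix}\alpha_i&sd_i\\sd_i&\gamma_i\end{bmatrix}\succeq0\quad(i=1,\dots,n).\tag{6}$$

*Proof.* (a)⇒(b). Let $z$ be a $\kappa$-obstruction. The inequalities (5) are strict, so they hold with some $s'\in(0,s)$. Put $c'=\sqrt{1-s'^2}>c$. For all $a,b>0$,

$$\|az_i-bw_i\|^2-c'^2\|az_i\|^2\ge2ab\big(s'\|z_i\|\|w_i\|-\operatorname{Re}z_i^*w_i\big)\ge0 .$$

Take $a=1/Y_{ii}$ and $b=X_{ii}$, and sum over $i$. This gives $\|(I-XHY)Y^{-1}z\|\ge c'\|Y^{-1}z\|$ for all positive diagonal $X,Y$. Hence $\delta(H)\ge c'>c$.

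(b)⇒(c) is immediate.

(c)⇒(d). Consider two convex cones in $\mathbb R^{3n}$:

$$\mathcal K=\big\{\big(Z_{ii},(HZH^T)_{ii},(HZ)_{ii}\big)_{i\le n}:Z\succeq0\big\},$$

$$\mathcal O=\big\{(a_i,b_i,t_i)_{i\le n}:a_i>0,\ b_i>0,\ t_i<s\sqrt{a_ib_i}\big\}.$$

If $Z$ is the Gram matrix of real vectors $z_i$, its $i$th triple is $(\|z_i\|^2,\|w_i\|^2,z_i^Tw_i)$.

Suppose that the cones share a point $(a_i,b_i,t_i)_{i\le n}$. Then the $2n+1$ equations

$$(HZH^T)_{ii}=\frac{b_i}{a_i}Z_{ii},\qquad (HZ)_{ii}=\frac{t_i}{a_i}Z_{ii},\qquad\operatorname{tr}Z=1$$

have a positive semidefinite solution. By Lemma 1 they have one of rank $r\le n$ with $r(r+1)\le4n+2$, so $r\le q_n$. Its Gram vectors in $\mathbb R^{q_n}$ are not all zero and satisfy (5). This contradicts (c).

The cones are thus disjoint, and $\mathcal O$ is open. Hence some nonzero functional $\sum_i(2d_it_i-\alpha_ia_i-\gamma_ib_i)$ is nonnegative on $\mathcal K$ and nonpositive on the closure of $\mathcal O$. The first property is the first inequality in (6). The second, applied to one triple at a time, gives $d_i,\alpha_i,\gamma_i\ge0$ and $\alpha_i\gamma_i\ge s^2d_i^2$.

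It remains to prove positivity. If $d_j=0$, the $j$th diagonal entry of $\Lambda H+H^T\Lambda\succeq0$ vanishes, and hence so does its $j$th column. Thus $d_i=0$ whenever $a_{ij}>0$, and strong connectivity gives $\Lambda=0$. Then $U+H^TVH\preceq0$. Since $H$ has no zero row, $U=V=0$, a contradiction. So all $d_i$ are positive, and therefore all $\alpha_i$ and $\gamma_i$ are positive.

(d)⇒(a). Put $X=V^{1/2}$ and $Y=V^{1/2}\Lambda^{-1}$. Then $U\succeq s^2Y^{-2}$, and

$$(Y^{-1}-XH)^T(Y^{-1}-XH)=Y^{-2}-\Lambda H-H^T\Lambda+H^TVH\preceq c^2Y^{-2}.$$

Hence $\|I-XHY\|\le c$. ∎

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $\kappa>1$.

1. If $\delta(H_\mu)\le c$, or equivalently if (6) is feasible for $H=H_\mu$, then $\mu$ is $(\kappa,q)$-safe for every $q$. For $q\ge q_n$ this condition is also necessary.
2. If $\delta(L_1)<c$, all sufficiently large gains are $(\kappa,q)$-safe for every $q$. For $q\ge q_n$, $(\kappa,q)$-safe gains exist only if $\delta(L_1)<c$.
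3. If $\delta(L_1)>c$ and $q\ge q_n$, there are weights with $\operatorname{cond}(R_i)\le\kappa$ for which no gains are safe. With these weights and suitable $E_i$, the observer of the identical integrators $A_i=0$, $C_i=I_q$ is exponentially unstable for every common gain.

*Proof.* Parts 1 and 3 follow from Lemmas 3 and 4, applied to $H_\mu$ and $L_1$, respectively.

For part 2, choose $X,Y$ with $\delta'=\|I-XL_1Y\|<c$. By the triangle inequality, $\|I-XH_\mu Y\|\le c$ whenever

$$\mu_i\ge\frac{X_{ii}Y_{ii}}{2(c-\delta')}\quad\text{for all }i .$$

Conversely, let $q\ge q_n$ and let $\mu$ be $(\kappa,q)$-safe, so that (6) holds for $H_\mu$. Put $\varepsilon_i=1/(2\mu_i)$. Substituting $H_\mu=L_1-\operatorname{diag}(\varepsilon_i)$ gives the first inequality in (6) for $L_1$, with

$$d_i'=d_i+\gamma_i\varepsilon_i,\qquad\alpha_i'=\alpha_i+2d_i\varepsilon_i+\gamma_i\varepsilon_i^2,\qquad\gamma_i'=\gamma_i .$$

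Moreover,

$$d_i'^2-\alpha_i'\gamma_i'=d_i^2-\alpha_i\gamma_i\le c^2d_i^2<c^2d_i'^2 .$$

So (6) holds for $L_1$ with some $s'\in(s,1)$ in place of $s$. Lemma 4 gives $\delta(L_1)\le\sqrt{1-s'^2}<c$. ∎

For symmetric $H\succ0$, let $\chi(H)$ be the infimum of $\operatorname{cond}(THT)$ over positive diagonal $T$.

**Corollary 1.** Let Assumptions 1 and 2 hold, with $L_1$ symmetric and $\kappa>1$. If

$$\big(\sqrt\kappa-1\big)\big(\sqrt{\chi(L_1)}-1\big)<2,\tag{7}$$

then $(\kappa,q)$-safe gains exist for every $q$. For $q\ge q_n$ they exist only if (7) holds.

*Proof.* Write $\chi=\chi(L_1)$. Taking $X=Y$ to be a suitable multiple of $T$ shows that $\delta(L_1)\le(\chi-1)/(\chi+1)$.

Conversely, suppose that $\|I-XL_1Y\|=\delta'<1$. The matrix $XL_1Y$ is similar to $TL_1T$ with $T=(XY)^{1/2}$. The eigenvalues of the latter therefore lie in $[1-\delta',1+\delta']$, so $\chi\le(1+\delta')/(1-\delta')$. Hence $\delta(L_1)=(\chi-1)/(\chi+1)$.

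Finally, $(1+c)/(1-c)=(\sqrt\kappa+1)^2/(\sqrt\kappa-1)^2$, so $\delta(L_1)<c$ is equivalent to (7). ∎

**Remark 5.** Inequality (7) has the form of the classical condition on the condition numbers of $P,Q\succ0$ that guarantees $PQ+QP\succ0$ [14,15]. Here one factor is block diagonal and the other is fixed by the graph. Corollary 1 shows that, for $q\ge q_n$, the bound is nevertheless sharp for stability once $L_1$ is optimally scaled.

### 5.2 Outputs of Small Dimension

We now construct obstructions in dimension two. For $\zeta\in\mathbb C$, put

$$\Sigma(\zeta)=\begin{bmatrix}\operatorname{Re}\zeta&\operatorname{Im}\zeta\\ \operatorname{Im}\zeta&-\operatorname{Re}\zeta\end{bmatrix}.$$

This matrix is real-linear in $\zeta$, and $\Sigma(\zeta)^2=|\zeta|^2I$.

**Lemma 5.** Let $0<\lambda_1<\lambda_2$, $\nu_i>0$, $\Delta_i>0$ and $|\zeta_i|=1$. Suppose that, for all $i$,

$$\sum_jh_{ij}\nu_j=\lambda_1\Delta_i\nu_i,\qquad \operatorname{Re}\Big(\bar\zeta_i\sum_jh_{ij}\nu_j\zeta_j\Big)\ge\lambda_2\Delta_i\nu_i .$$

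If $c<(\lambda_2-\lambda_1)/(\lambda_2+\lambda_1)$, then $H$ has a $\kappa$-obstruction in dimension two. If all $\zeta_i=\pm1$, it can be chosen real.

*Proof.* Put $e=(1,\jmath)^T/\sqrt2$, $f_i=\zeta_i\bar e$ and $\Sigma_i=\Sigma(\zeta_i)$. If all $\zeta_i=\pm1$, use instead $e=(1,0)^T$, $f_i=\zeta_i(0,1)^T$ and $\Sigma_i=\Sigma(\jmath\zeta_i)$. In both cases $e$ and $f_i$ are orthonormal, and the real matrix $\Sigma_i$ interchanges them.

For $z_i=\nu_i(\sqrt{\lambda_2}\,e+\sqrt{\lambda_1}\,f_i)$ we have

$$(Hz)_i=\Delta_i\nu_i\big(\lambda_1\sqrt{\lambda_2}\,e+\tau_i\sqrt{\lambda_1}\,f_i\big)$$

with $t_i=\operatorname{Re}\tau_i\ge\lambda_2$. Therefore

$$\operatorname{Re}\,z_i^*(I-s\Sigma_i)(Hz)_i=\Delta_i\nu_i^2(\lambda_1+t_i)\Big(\lambda_1\frac{\lambda_2+t_i}{\lambda_1+t_i}-s\sqrt{\lambda_1\lambda_2}\Big).$$

The last factor decreases in $t_i$. It is negative at $t_i=\lambda_2$, because the hypothesis on $c$ says that $s>2\sqrt{\lambda_1\lambda_2}/(\lambda_1+\lambda_2)$. ∎

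For $\kappa>1$ and $q\ge2$, Theorem 1 shows that $(\kappa,q)$-safe gains must satisfy $\lambda(H_\mu)>0$.

**Theorem 3.** Let Assumptions 1 and 2 hold, and let $\kappa>1$ and $q\ge2$.

1. Suppose that $\lambda(H_\mu)>0$, and put $\rho=\rho_{H_\mu}$. The gains are $(\kappa,q)$-safe if $c\ge\rho$. They are not $(\kappa,q)$-safe if $c<\rho/(4-3\rho)$.
2. If $c<\rho_{L_1}/(4-3\rho_{L_1})$, there are weights with $\operatorname{cond}(R_i)\le\kappa$ for which no gains are safe.
3. If the follower graph is bipartite, then $\delta(H)=\rho_H$ for every coupling matrix with $\lambda(H)>0$, and Theorem 2 holds with $q_n$ replaced by $2$.

*Proof.* Let $H$ be a coupling matrix with $\lambda(H)>0$. Let $\nu$ and $p$ be positive right and left Perron vectors of its Jacobi matrix $J$, and write $\rho=\rho_H$.

Put $T=\operatorname{diag}(\sqrt{p_i/\nu_i})$. The nonnegative matrix $TJT^{-1}$ has the positive vector $(\sqrt{p_i\nu_i})_i$ as both a left and a right eigenvector for $\rho$. Its norm is therefore $\rho$. Taking $X=T\operatorname{diag}(h_{ii})^{-1}$ and $Y=T^{-1}$ gives $\delta(H)\le\rho$. The first claim of part 1 now follows from Theorem 2.

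The matrix $P_{ij}=J_{ij}\nu_j/(\rho\nu_i)$ is row stochastic, has zero diagonal, and has the stationary weights $\pi_i=p_i\nu_i$. We apply Lemma 5 with $\Delta_i=h_{ii}$ and $\lambda_1=1-\rho$. Its second hypothesis becomes

$$1-\rho\sum_jP_{ij}\operatorname{Re}(\bar\zeta_i\zeta_j)\ge\lambda_2.\tag{8}$$

To choose $\zeta$, we use the argument for majority colorings of digraphs from [16,17]. Let $\zeta\in\{\pm1,\pm\jmath\}^n$ minimize the sum of $\pi_iP_{ij}$ over pairs with $\zeta_i=\zeta_j$. For each $i$, the weights $\pi_iP_{ij}+\pi_jP_{ji}$ sum over $j$ to $2\pi_i$. By minimality, the color of $i$ carries at most a quarter of this total. Hence

$$\sum_{j:\,\zeta_j=\zeta_i}P_{ij}\le\tfrac12 .$$

The other colors have $\operatorname{Re}(\bar\zeta_i\zeta_j)\le0$, so (8) holds with $\lambda_2=1-\rho/2$. Then $(\lambda_2-\lambda_1)/(\lambda_2+\lambda_1)=\rho/(4-3\rho)$. Lemmas 5 and 3, applied to $H_\mu$ and $L_1$, complete parts 1 and 2.

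In the bipartite case, take $\zeta_i=\pm1$ according to the class of $i$. Then (8) holds with $\lambda_2=1+\rho$. So a real $\kappa$-obstruction exists in dimension two whenever $c<\rho$, and Lemma 4 gives $\delta(H)\ge\rho$. If instead $\lambda(H)\le0$, the proof of Theorem 1 gives such an obstruction for every $\kappa>1$. Thus Lemma 4 holds with $2$ in place of $q_n$, and so does Theorem 2. ∎

**Corollary 2.** Let Assumption 1 hold and let $q\ge2$. Gains that are safe for all $q\times q$ weights exist if and only if the graph is acyclic. If the graph has a cycle, there are weights for which no gains are safe.

*Proof.* The acyclic case is covered by Remark 3. Otherwise, apply part 2 of Theorem 3 to a component with at least two followers, noting that $c\to0$ as $\kappa\to\infty$. ∎

The next result shows that no efficient exact test can cover all graphs and output dimensions unless P = NP. Hardness is known for the general complex structured singular value [18]. Here it occurs with a symmetric grounded Laplacian.

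**Theorem 4.** Given an undirected connected follower graph, integer edge weights, rational gains and a rational $\kappa>1$, it is coNP-hard to decide whether the gains are $(\kappa,2)$-safe.

*Proof.* We reduce from 3-colorability of a connected simple graph with $M\ge1$ edges [19]. For each edge, add a new vertex adjacent to both of its ends. This preserves 3-colorability and produces a union of $M$ edge-disjoint triangles. Take this as the follower graph, with unit weights and adjacency matrix $N$. Any two followers are joined by a path of at most $M$ edges.

Let $t_i$ be the number of triangles containing $i$, and put $\Delta=\operatorname{diag}(t_i)$, so that $\sum_it_i=3M$. Give follower $i$ a leader edge of weight $2t_i$ and the gain $\mu_i=1/(2t_i)$. Then $H=H_\mu=3\Delta-N$. Put

$$\varepsilon=10^{-6}M^{-3},\qquad\kappa=\frac{9+\varepsilon}{1-\varepsilon},\qquad\text{so that } s=\frac{4+\varepsilon}5 .$$

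We show that the gains fail to be $(\kappa,2)$-safe exactly when the graph is 3-colorable.

Given a proper coloring $\zeta$ by cube roots of unity, we have $H\mathbf 1=\Delta\mathbf 1$ and $H\zeta=4\Delta\zeta$. Since $c<3/5$, Lemma 5 gives a $\kappa$-obstruction in dimension two.

Conversely, let $z$ be a $\kappa$-obstruction in dimension two. Put $W=\frac12\Delta^{-1}H$ and $w=Wz$. Each $G_i$ is a positive multiple of $I-\sigma_i\Sigma_i$, where $0\le\sigma_i\le s$, $\Sigma_i=\Sigma(\zeta_i)$ and $|\zeta_i|=1$. Hence $\operatorname{Re}z_i^*w_i\le s|\operatorname{Re}z_i^*\Sigma_iw_i|$. After changing the sign of $\zeta_i$ where necessary,

$$5\operatorname{Re}z_i^*w_i\le(4+\varepsilon)\operatorname{Re}z_i^*\Sigma_iw_i\quad\text{for all }i.\tag{9}$$

We will round the $\zeta_i$ to a proper coloring.

Use the inner product $\langle x,y\rangle=\sum_it_i\operatorname{Re}x_i^*y_i$, with norm $\|\cdot\|_\Delta$, and normalize $\|z\|_\Delta=1$. The operator $W$ is self-adjoint, and

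$$\begin{aligned}
\langle x,(2W-I)x\rangle&=\sum_{\text{edges }ij}\|x_i-x_j\|^2,\\
\langle x,(2I-W)x\rangle&=\tfrac12\sum_{\text{triangles }ijk}\|x_i+x_j+x_k\|^2 .
\end{aligned}\tag{10}$$

So its spectrum lies in $[\frac12,2]$. Put $f=(2I-W)z$, $g=(2W-I)z$ and $r_i=z_i-\Sigma_iw_i$. Then $\langle f,g\rangle\ge0$. Writing $\Sigma=\operatorname{diag}(\Sigma_i)$, we get from (9)

$$\langle f,g\rangle+2\|r\|_\Delta^2=5\langle z,w\rangle-4\langle z,\Sigma w\rangle\le\varepsilon\langle z,\Sigma w\rangle\le2\varepsilon .$$

Apply the two identities (10) to $f$ and $g$, respectively. The eigenvalues of $2I-W$ are at most $\frac32$, and those of $2W-I$ are at most $3$. Therefore

$$\sum_{\text{edges}}\|f_i-f_j\|^2\le\tfrac32\langle f,g\rangle\le3\varepsilon,\qquad \sum_{\text{triangles}}\|g_i+g_j+g_k\|^2\le6\langle f,g\rangle\le12\varepsilon .\tag{11}$$

Also $\Sigma f-g=(2\Sigma+I)r$, so

$$\|\Sigma f-g\|_\Delta\le3\sqrt\varepsilon.\tag{12}$$

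Since $3z=2f+g$, it follows that $\|f\|_\Delta\ge1-\sqrt\varepsilon$. Thus some $\|f_i\|$ is at least $(1-\sqrt\varepsilon)/\sqrt{3M}$. By (11) and the Cauchy–Schwarz inequality along a path, any two $f_i$ differ by at most $\sqrt{3M\varepsilon}$. Hence $\|f_i\|\ge1/(2\sqrt M)$ for every $i$.

For a triangle $ijk$, (11) and (12) give

$$|\zeta_i+\zeta_j+\zeta_k|\,\|f_i\|=\|(\Sigma_i+\Sigma_j+\Sigma_k)f_i\|\le\sqrt{12\varepsilon}+9\sqrt\varepsilon+2\sqrt{3\varepsilon}\le16\sqrt\varepsilon .$$

So $|\zeta_i+\zeta_j+\zeta_k|\le\theta$, where $\theta=0.032/M$. On every edge, $|\zeta_i+\zeta_j|$ is therefore within $\theta$ of $1$, and

$$|\zeta_i^3-\zeta_j^3|=|\zeta_i-\zeta_j|\cdot\big||\zeta_i+\zeta_j|^2-1\big|\le6\theta .$$

Summing along paths gives $|(\zeta_i/\zeta_1)^3-1|\le6M\theta<1$. Thus $\zeta_i/\zeta_1$ is within angle $\pi/9$ of a cube root of unity, which we take as the color of $i$. Adjacent vertices of the same color would have $|\zeta_i+\zeta_j|\ge2\cos(\pi/9)>1+\theta$. So the coloring is proper. ∎

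## 6 Numerical Examples

**Example 1.** Take two planar integrators, $A_i=0$ and $C_i=I_2$, with

$$L_1=\begin{bmatrix}5&-4\\-4&5\end{bmatrix}.$$

Theorem 3 gives $\delta(L_1)=4/5$, so $(\kappa,2)$-safe gains exist exactly for $\kappa<4$. The following weights $R_i$ have condition number $5$. Upper signs refer to follower 1 and lower signs to follower 2:

$$R_i=\frac15\begin{bmatrix}3&\pm2\\\pm2&3\end{bmatrix},\quad E_i=\begin{bmatrix}207&\pm61\\\pm61&18\end{bmatrix},\quad \Phi_i=\begin{bmatrix}10&\pm3\\\pm3&1\end{bmatrix},\quad F_i=\begin{bmatrix}24&\mp11\\\pm7&-3\end{bmatrix}.$$

The subspace $\tilde x_2=\operatorname{diag}(1,-1)\tilde x_1$ is invariant for every common gain $\mu_0$. On it,

$$\dot{\tilde x}_1=-\mu_0\begin{bmatrix}24&-99\\7&-27\end{bmatrix}\tilde x_1 ,$$

with eigenvalues $\mu_0(3\pm\jmath\sqrt{171})/2$. The observer diverges, and raising the gain makes it diverge faster. So identical dynamics alone do not remove the need for acyclicity. The statement in [3, Remark 4] also needs a condition on the weights, such as the common weights used in [1].

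**Example 2.** Let $n\ge2$ followers form an undirected chain with unit weights, with a unit leader edge at follower 1. The Jacobi matrix of $L_1$ has the positive eigenvector $\nu_k=\sin(k\pi/(2n))$, with eigenvalue $\cos(\pi/(2n))$. By Theorem 3, for every $q\ge2$, $(\kappa,q)$-safe gains exist exactly when

$$\kappa<\frac{1+\sin(\pi/(2n))}{1-\sin(\pi/(2n))}=1+\frac\pi n+O(n^{-2}).$$

| $n$ | 2 | 3 | 4 | 10 | 100 |
|---|---|---|---|---|---|
| Limit on $\kappa$ | 5.83 | 3 | 2.24 | 1.37 | 1.03 |

For comparison, the four weights used in the simulation of [3] have condition numbers between $2$ and $3.2$. If the backward edges of the chain are deleted, the graph becomes acyclic and every $\kappa$ is tolerated.

## 7 Conclusions

For the Riccati-based relative output observer, the difficulty with cycles comes from nonproportional measurement weights. With proportional weights, the gain bound for identical agents holds for all admissible follower models. With weights of condition number at most $\kappa>1$, a strongly connected group of followers has safe gains if $\delta(L_1)<2\sqrt\kappa/(1+\kappa)$. This condition is exact for $q\ge q_n$, and for every $q\ge2$ on bipartite graphs.

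For other graphs with $2\le q<q_n$, we have given bounds only, and we have shown that the exact test is coNP-hard for $q=2$. Its complexity for each fixed $q\ge3$ remains open. The negative results concern common gains and gains chosen without knowledge of the follower models. They do not rule out individual gains tuned to a known family of models.

## References

1. Zhang H, Lewis FL, Das A. Optimal design for synchronization of cooperative systems: state feedback, observer and output feedback. IEEE Transactions on Automatic Control. 2011;56(8):1948-1952.
2. Alvergue LD, Pandey A, Gu G, Chen X. Consensus control for heterogeneous multi-agent systems. arXiv:1510.01946; 2015.
3. Mazouchi M, Naghibi-Sistani MB, Hosseini Sani SK, Tatari F, Modares H. Observer-based adaptive optimal output containment control problem of linear heterogeneous multi-agent systems with relative output measurements. arXiv:1803.11411; 2018.
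4. Lehtomaki NA, Sandell NR, Athans M. Robustness results in linear-quadratic Gaussian based multivariable control designs. IEEE Transactions on Automatic Control. 1981;26(1):75-93.
5. Grip HF, Yang T, Saberi A, Stoorvogel AA. Output synchronization for heterogeneous networks of non-introspective agents. Automatica. 2012;48(10):2444-2453.
6. Wu J, Ugrinovskii V, Allgöwer F. Cooperative estimation for synchronization of heterogeneous multi-agent systems using relative information. arXiv:1512.02075; 2015.
7. Wang D, Chen W, Qiu L. Synchronization of diverse agents via phase analysis. arXiv:2211.04261; 2022.
8. Mao X, Wang D, Chen W, Qiu L. Diversity and interaction quality of a heterogeneous multi-agent system applied to a synchronization problem. arXiv:2507.19631; 2025.
9. Peng X, Liu F. Information-induced conservatism frontier of distributed stability certificates. arXiv:2610.29757; 2026.
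10. Barvinok AI. Problems of distance geometry and convex properties of quadratic maps. Discrete and Computational Geometry. 1995;13:189-202.
11. Pataki G. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. Mathematics of Operations Research. 1998;23(2):339-358.
12. Berman A, Plemmons RJ. Nonnegative Matrices in the Mathematical Sciences. Philadelphia: SIAM; 1994.
13. Packard A, Doyle J. The complex structured singular value. Automatica. 1993;29(1):71-109.
14. Strang WG. Eigenvalues of Jordan products. American Mathematical Monthly. 1962;69(1):37-40.
15. Nicholson DW. Eigenvalue bounds for AB+BA, with A, B positive definite matrices. Linear Algebra and its Applications. 1979;24:173-183.
16. Girão A, Kittipassorn T, Popielarz K. Generalised majority colourings of digraphs. arXiv:1701.03780; 2017.
17. Knox F, Šámal R. Linear bound for majority colourings of digraphs. Electronic Journal of Combinatorics. 2018;25(3):P3.29.
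18. Toker O, Özbay H. On the complexity of purely complex μ computation and related problems in multidimensional systems. IEEE Transactions on Automatic Control. 1998;43(3):409-414.
19. Garey MR, Johnson DS. Computers and Intractability. San Francisco: Freeman; 1979.
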